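# Integration of Fenchel Subdifferentials along Rough Curves

Claude

*Autonomous unpublished manuscript*

**Abstract** The integration formula of Martínez-Legaz recovers a convex function as the limit, and also as the supremum, of equally spaced Riemann sums of a subgradient selection along a segment. We replace the segment by a curve with concave modulus of continuity $\omega$, and consider bounded selections. In an infinite dimensional Hilbert space we determine exactly the moduli for which the limit formula, the supremum formula and Rockafellar's formula with nodes on the curve always hold. The three answers are different, and the second one depends on the distribution of primes. Rockafellar's formula holds along log-Lipschitz curves in every UMD space, and it holds for some modulus with $\omega(t)/t\to\infty$ exactly in superreflexive spaces.

**Keywords** Convex functions · Fenchel subdifferential · Riemann sums · Modulus of continuity · UMD spaces

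**Mathematics Subject Classification** 26B25 · 46B20 · 47H05

## 1 Introduction

The increments of a convex function can be recovered from its subgradients. The formula of R.T. Rockafellar [14] does this by a supremum over all finite chains in the graph of the subdifferential. Using a technique of P. Kocourek [10], J.E. Martínez-Legaz [12, Theorem 1] showed that in $\mathbb R^n$ an arbitrary selection along one segment suffices: the increment is both the limit and the supremum of the Riemann sums with equally spaced nodes. From this he derived a uniqueness result for potentials of cyclically monotone mappings, under a convexity assumption on the domain [12, Corollary 3].

Segments are not the only possible paths. The chain rule of H. Brézis [4, Lemme 3.3] integrates square integrable selections along curves with square integrable derivative in a Hilbert space. Recently W. Ford [5, Theorem 1.2] proved uniqueness of Kantorovich potentials in $\mathbb R^n$ when one support is rectifiably connected and the other is bounded; see [16] for earlier results. For the quadratic cost, this is a uniqueness theorem for convex potentials. Beyond rectifiable curves, the integral of L.C. Young [18] requires regularity of the integrand, which we do not assume. An example of H. Whitney [17] shows that a gradient need not determine a function along a rough arc.

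In this paper we find how rough the path can be. Let $X$ be an infinite dimensional Hilbert space and $\omega$ a concave modulus of continuity. Each formula below holds for all l.s.c. proper convex functions, all curves with modulus $O(\omega)$ and all bounded selections along them if and only if the condition beside it is satisfied.

| Formula | Condition |
|---|---|
| Limit of equally spaced sums | $\omega(t)=O(t)$ |
| Supremum of equally spaced sums | $\displaystyle\liminf_{t\to0}\frac{\omega(t)}{t\sqrt{\log(1/t)\log\log(1/t)}}=0$ |
| Supremum over all partitions | $\displaystyle\int_0^{1/2}\frac{t\log(1/t)}{\omega(t)^2}\,dt=\infty$ |

Thus the two expressions in the formula of [12] break down at different thresholds. When the last condition fails, no formula can work: there are two $C^1$ convex functions with the same gradient along such a curve whose difference is not constant on it. We also obtain the sharp dimension-free rate of the supremum formula along Lipschitz curves, and results for Banach spaces. The sufficiency statements apply to $\mathbb R^n$ too, but we do not claim that they are optimal in a fixed finite dimension.

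Several of our tools have well known antecedents. Lacunary curves with different scales in different coordinates appear in P. Assouad's embeddings [2]. Multiplicative boxes of integers were used by I.S. Gál [6] for sums of greatest common divisors, and W. Rudin [15] showed that arithmetic affects the almost everywhere convergence of Riemann sums. The midpoint argument in Corollary 6 is familiar from quantitative differentiation [11]. We refer to [1, 8] for Banach space theory and to [7] for elementary estimates on primes.

Section 2 treats equally spaced sums in Hilbert spaces. Section 3 proves the formula with arbitrary partitions in UMD spaces. Section 4 constructs curves along which a selection does not determine the function, and draws the consequences.

## 2 Equally Spaced Riemann Sums in Hilbert Spaces

We first fix notation for a real Banach space $X$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,\infty)$ that vanishes only at $0$. The function $\Omega(t):=\omega(t)/t$ is nonincreasing, and

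$$\Omega(\delta)\min\{u,\delta\}\le\omega(u)\qquad(0<u,\delta\le1).\tag{1}$$

An *$\omega$-curve* is a mapping $\gamma:[0,1]\to X$ with $\|\gamma(t)-\gamma(t')\|\le C\omega(|t-t'|)$ for some $C$. An *$\omega$-triple* $(f,\gamma,s)$ consists of a l.s.c. proper convex function $f$, an $\omega$-curve $\gamma$, and a bounded mapping $s:[0,1]\to X^*$ with $s(t)\in\partial f(\gamma(t))$ for all $t$. No measurability of $s$ is assumed. Boundedness is automatic if $f$ is finite and continuous near the curve.

For a partition $T=\{0=t_0<\dots<t_m=1\}$, set

$$\Sigma(T):=\sum_{i=0}^{m-1}\langle\gamma(t_{i+1})-\gamma(t_i),s(t_i)\rangle,\qquad Q(T):=\sum_{i=0}^{m-1}\langle\gamma(t_{i+1})-\gamma(t_i),s(t_{i+1})-s(t_i)\rangle .$$

We write $\Sigma_m$ and $Q_m$ when $t_i=i/m$, and put $\Delta:=f(\gamma(1))-f(\gamma(0))$. The terms of $Q(T)$ are nonnegative, and the subgradient inequality gives

$$0\le\Delta-\Sigma(T)\le Q(T).\tag{2}$$

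The three formulas under study are

$$\Delta=\lim_{m\to\infty}\Sigma_m,\tag{L}$$

$$\Delta=\sup_m\Sigma_m,\tag{S}$$

$$\Delta=\sup_T\Sigma(T).\tag{R}$$

Each implies the next. We call a formula *valid for $\omega$ in $X$* if it holds for every $\omega$-triple in $X$.

The boundedness of $s$ cannot be dropped, even for $\gamma(t)=(t,t^2)$ in $\mathbb R^2$. Let $f$ be the indicator function of $\{(u,v):v\ge u^2\}$, and let $g$ equal $u^2/v$ on this set, with $g(0,0)=0$ and $g=+\infty$ elsewhere. Both have the subgradients $s(0)=0$ and $s(t)=t^{-2}(2t,-1)$ along $\gamma$, but their increments are $0$ and $1$.

Our main result on equally spaced sums is the following.

**Theorem 1** *Let $X$ be a Hilbert space and $\omega$ a modulus. If*

$$\liminf_{t\to0}\frac{\omega(t)}{t\sqrt{\log(1/t)\log\log(1/t)}}=0,\tag{3}$$

*then* (S) *is valid for $\omega$ in $X$. If $X$ is infinite dimensional and* (3) *fails, then* (S) *fails for an $\omega$-triple with $f$ Lipschitz and $\gamma$ injective.*

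It is convenient to work on $\mathbb T=\mathbb R/\mathbb Z$. Put $\tilde\gamma(t):=\gamma(2\operatorname{dist}(t,\mathbb Z))$, and define $\tilde s$ in the same way. The averages $\gamma_\delta(t):=\delta^{-1}\int_0^\delta\tilde\gamma(t+u)\,du$ are of class $C^1$ and satisfy

$$\|\gamma_\delta'\|_\infty\le C\Omega(\delta),\qquad\|\tilde\gamma-\gamma_\delta\|_\infty\le C\delta\,\Omega(\delta).\tag{4}$$

For $\beta:\mathbb T\to X$, $y:\mathbb T\to X^*$, real $\nu\ge1$ and integer $n\geq1$, define

$$D_\nu\beta(t):=\nu\big(2\beta(t)-\beta(t+1/\nu)-\beta(t-1/\nu)\big),\qquad q_n(\beta,y):=\frac1n\sum_{i=0}^{n-1}\langle D_n\beta(i/n),y(i/n)\rangle .$$

Summation by parts gives $q_{2m}(\tilde\gamma,\tilde s)=2Q_m$.

The next proposition uses the fact that a node belongs to grids of many different meshes, while $y$ takes only one value there.

**Proposition 1** *For every sufficiently large integer $K$ there is a random even integer $n\le4^K$ with the following property. If $X$ is a Hilbert space, $\beta:\mathbb T\to X$ is $1$-Lipschitz and $y:\mathbb T\to X$ satisfies $\sup\|y\|\le1$, then*

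$$|\mathbb E\,q_n(\beta,y)|\le\frac{C}{\sqrt{K\log K}},$$

*where $C$ is an absolute constant.*

*Proof* Let $z:=K^{1/10}$ and $A:=\lfloor K^{4/5}\rfloor$. Let $\Pi$ be the product of the primes $p\le z$, and set $B:=\Pi^A$ and $N:=B^6$. Since $2\le\Pi\le4^z$, we have $B\ge2^A$ and $\log B=O(K^{9/10})$. Let $\mathcal A$ be the set of integers $\prod_{p\le z}p^{\alpha_p}$ with $1\le\alpha_p\le A$. Choose, independently and uniformly,

$$k\in\{0,\dots,K-1\},\qquad a\in\mathcal A,\qquad\ell\in\{N^2+1,\dots,N^2+N\},$$

and put $n:=2^ka\ell$. Then $n$ is a multiple of $\Pi$, and $n\le2^KB^{13}\le4^K$ for large $K$.

We also use an independent random integer $d$, with $\mathbb P(d=j)=c/j$ for every $j$ whose prime factors are all at most $z$. Here

$$c:=\prod_{p\le z}(1-1/p)\le\frac1{\log z}.$$

The exponent of $p$ in $d$ is geometric with mean $1/(p-1)$. Hence

$$\varepsilon:=\mathbb P(ad\notin\mathcal A)\le\sum_{p\le z}\frac1{(p-1)A}\le\frac{1+\log z}{A}.$$

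Note that $\|D_\nu\beta\|\le2$ and that $D_\nu\beta$ is $4\nu$-Lipschitz. Define

$$G_\nu(t):=\mathbb E_d\big[\mathbf 1_{\{d\le B\}}D_{\nu d}\beta(t)\big].$$

For a multiple $n$ of $\Pi$, let $V_n$ be the uniform probability on the $cn$ points $i/n$ with $0\le i<n$ and $\gcd(i,\Pi)=1$.

*Step 1: regrouping the nodes.* Fix $k$ and $\ell$, and put $b:=2^k\ell$. We compare two experiments.

In the first, choose $a'\in\mathcal A$ uniformly and then $j\in\{0,\dots,a'b-1\}$ uniformly. Each pair $(a',j)$ has probability $1/(|\mathcal A|a'b)$.

In the second, choose $a$ and $d$ as above, and then $i/(ab)$ with law $V_{ab}$. Each triple $(a,d,i)$ has probability

$$\frac1{|\mathcal A|}\cdot\frac cd\cdot\frac1{cab}=\frac1{|\mathcal A|\,adb}.$$

The mapping $(a,d,i)\mapsto(a',j)=(ad,di)$ is injective, because $d$ is the part of $j$ composed of primes at most $z$. On the event $ad\in\mathcal A$ it preserves probabilities. It also preserves the node, since $j/(a'b)=i/(ab)$.

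The event $ad\in\mathcal A$ has probability $1-\varepsilon$ and implies $d\le B$. Therefore, after averaging over $k$ and $\ell$,

$$\Big|\mathbb E\,q_n(\beta,y)-\mathbb E\int\langle G_n,y\rangle\,dV_n\Big|\le4\varepsilon.$$

Consequently

$$|\mathbb E\,q_n(\beta,y)|\le4\varepsilon+\mathbb E\int\|G_n\|\,dV_n.\tag{5}$$

*Step 2: equidistribution.* Now fix $k$ and $a$, and put $\nu:=2^kaN^2$ and $b':=2^ka/\Pi$. For $\nu_1\le\nu_2$ one has $\|D_{\nu_1}\beta-D_{\nu_2}\beta\|\le4(1-\nu_1/\nu_2)$. Hence $\|G_n-G_\nu\|_\infty\le4/N$ for all $\ell$.

Let $\mu:=\mathbb E_\ell V_n$. The measure $V_n$ is invariant under translation by $\Pi/n=1/(b'\ell)$, so its Fourier coefficient at $\xi$ vanishes unless $b'\ell$ divides $\xi$. For $\ell\ne\ell'$ we have $\gcd(\ell,\ell')\le N$, and so $\operatorname{lcm}(\ell,\ell')\ge N^3$. It follows that

$$\sum_{\xi\ne0}\frac{|\hat\mu(\xi)|^2}{\xi^2}\le\frac{C}{N^2}\sum_{\ell,\ell'}\frac1{(b'\operatorname{lcm}(\ell,\ell'))^2}\le\frac{C}{b'^2N^5}.$$

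The function $F:=\|G_\nu\|$ is $4\nu B$-Lipschitz. By the Cauchy–Schwarz inequality for its Fourier series,

$$\Big|\int F\,d\mu-\int F\,dt\Big|\le\frac{C\nu B}{b'N^{5/2}}=\frac{C\Pi B}{\sqrt N}\le\frac CB .$$

Thus

$$\mathbb E_\ell\int\|G_n\|\,dV_n\le\|G_\nu\|_{L^2}+\frac CB.\tag{6}$$

*Step 3: orthogonality of scales.* Fix $a$, and put $\nu_k:=2^kaN^2$ and $\psi(v):=\min\{v,1/v\}$. The Fourier multiplier of $D_\nu$ is $2\nu(1-\cos(2\pi\xi/\nu))$, which is at most $C|\xi|\psi(|\xi|/\nu)$. In the complexification of $X$ we therefore have, for $\xi\neq0$,

$$\|\hat G_{\nu_k}(\xi)\|\le C|\xi|\,\|\hat\beta(\xi)\|\,w_k(\xi),\qquad w_k(\xi):=\mathbb E_d\,\psi\Big(\frac{|\xi|}{\nu_kd}\Big),$$

and $\hat G_{\nu_k}(0)=0$. For every $v>0$,

$$\sum_{j\ge1}\frac{\psi(v/j)}j\le3,\qquad\sum_{k\in\mathbb Z}\psi(2^kv)\le4.$$

The first inequality gives $w_k(\xi)\le3c$, and the second gives $\sum_kw_k(\xi)\le4$. Hence $\sum_kw_k(\xi)^2\le12c$. By Parseval's identity,

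$$\frac1K\sum_{k=0}^{K-1}\|G_{\nu_k}\|_{L^2}^2\le\frac{Cc}K\|\beta'\|_{L^2}^2\le\frac C{K\log K}.$$

Combine this with (5) and (6). Since $\varepsilon+1/B=O(K^{-4/5}\log K)$, the proposition follows. □

*Proof of Theorem 1* Let $(f,\gamma,s)$ be an $\omega$-triple, and put $\delta:=8^{-K}$. For $n\le4^K$, (4) gives

$$|q_n(\tilde\gamma-\gamma_\delta,\tilde s)|\le C2^{-K}\Omega(\delta).$$

Applying Proposition 1 to suitable multiples of $\gamma_\delta$ and $\tilde s$, we obtain

$$\min_{m\le4^K}Q_m\le\frac{C\,\Omega(8^{-K})}{\sqrt{K\log K}}.$$

If $8^{-K-1}<t\le8^{-K}$, then $\Omega(8^{-K})\le\Omega(t)$. So (3) implies $\inf_mQ_m=0$, and (S) follows from (2).

For the converse, regard the $\ell_2$-sum of planes indexed by $k\ge0$ as a subspace of $X$. Write $e(\theta):=(\cos\theta,\sin\theta)$ and $\kappa(m):=\lfloor\log_2m\rfloor$. Given numbers $\lambda_k\ge0$ of at most polynomial growth, define

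$$\gamma(t):=\big(\lambda_k2^{-k}e(2^kt)\big)_k,\qquad W:=\{(x_k)_k:|x_k|\le\lambda_k2^{-k}\ \ \forall k\},\qquad f:=\operatorname{dist}(\cdot,W).\tag{7}$$

Then $f\circ\gamma=0$, and $\gamma$ is injective if $\lambda_0>0$. If $\sigma_k(t)\ge0$ and $\sum_k\sigma_k(t)^2\le1$, then $s(t):=(\sigma_k(t)e(2^kt))_k$ is normal to $W$ at $\gamma(t)$ and has norm at most $1$. Hence $s(t)\in\partial f(\gamma(t))$. Keeping only the terms with $k=\kappa(m)$, and using $1-\cos\frac12>\frac1{10}$, we get

$$\Sigma_m=-\sum_{i=0}^{m-1}\sum_k\sigma_k\Big(\frac im\Big)\lambda_k2^{-k}\Big(1-\cos\frac{2^k}m\Big)\le-\frac{\lambda_{\kappa(m)}}{10m}\sum_{i=0}^{m-1}\sigma_{\kappa(m)}\Big(\frac im\Big).\tag{8}$$

Take $\lambda_k:=\sqrt{\log(k+2)}$. If $u=|t-t'|\in(2^{-j-1},2^{-j}]$, then

$$\|\gamma(t)-\gamma(t')\|^2\le\sum_k\lambda_k^2\min\{u^2,4^{1-k}\}\le Cu^2(j+1)\log(j+2).$$

So $\gamma$ is an $\omega$-curve whenever (3) fails.

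Let $\Gamma$ be a large absolute constant and $J(n):=\lceil\Gamma\log(\kappa(n)+2)\rceil$. If $t$ is rational with reduced denominator $n$, set

$$\sigma_k(t):=J(n)^{-1/2}\qquad\text{for }\kappa(n)\le k<\kappa(n)+J(n).$$

In all other cases set $\sigma_k(t):=0$.

Fix $m\ge1$ and write $k=\kappa(m)$. We have

$$\frac1m\sum_{i=0}^{m-1}\log\gcd(i,m)=\sum_{p^j\mid m}\frac{\log p}{p^j}\le\sum_{p\le k+2}\frac{\log p}{p-1}+\frac{\log m}{k+1}\le C\log(k+2),$$

by Mertens' estimate. By Markov's inequality, for at least half of the indices $i$ the denominator $n=m/\gcd(i,m)$ of $i/m$ satisfies

$$0\le k-\kappa(n)\le C_1\log(k+2),$$

with $C_1$ absolute. This in turn implies $\log(k+2)\le C_2\log(\kappa(n)+2)$, with $C_2$ absolute.

Choose $\Gamma>C_1C_2$. For these indices $k<\kappa(n)+J(n)$, and so

$$\lambda_k\sigma_k(i/m)=\lambda_kJ(n)^{-1/2}\ge\lambda_kJ(m)^{-1/2}.$$

The last quantity is bounded below by a positive absolute constant. By (8), there is $c_0>0$ such that $\Sigma_m\le-c_0$ for all $m$, whereas $\Delta=0$. □

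Along a segment, $Q_m=\frac1m\langle\gamma(1)-\gamma(0),s(1)-s(0)\rangle$. Along Lipschitz curves, the dimension-free rate is much slower.

**Corollary 1** *Let $E_M$ be the supremum of $\min_{m\le M}(\Delta-\Sigma_m)$ over all triples in $\ell_2$ with $\gamma$ $1$-Lipschitz and $\sup\|s\|\le1$. For large $M$, the quantity $E_M\sqrt{\log M\log\log M}$ lies between two positive absolute constants.*

*Proof* For the upper bound, apply Proposition 1 to $\tilde\gamma/2$ and $\tilde s$, with $K=\lfloor\log_4M\rfloor$, and use (2).

For the lower bound, use the preceding example with $\lambda_k$ replaced by $0$ for $k>\kappa(M)$. By (8), we still have $\Sigma_m\le-c_0$ for $m\le M$. The Lipschitz constant of $\gamma$ is at most $(\sum_k\lambda_k^2)^{1/2}\le C\sqrt{\log M\log\log M}$. Dividing all $\lambda_k$ by this bound gives the result. □

Unlike the supremum formula, the limit formula allows no modulus rougher than the Lipschitz one. The sufficiency part below is a form of the classical chain rule.

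**Proposition 2** *In an infinite dimensional Hilbert space,* (L) *is valid for $\omega$ if and only if $\omega(t)=O(t)$.*

*Proof* For bounded $y$, we have $|q_n(\beta,y)|\le2\|\beta'\|_{L^1}\sup\|y\|$ if $\beta$ is Lipschitz, and $q_n(\beta,y)=O(1/n)$ if $\beta$ is of class $C^2$. If $\gamma$ is Lipschitz, approximating $\tilde\gamma$ in $W^{1,1}$ by $C^2$ curves yields $Q_m\to0$. Then (2) gives (L).

If $\Omega$ is unbounded, choose integers $0=k_0<k_1<\cdots$ with $\sum_j1/\Omega(2^{-k_j})<\infty$. In (7), let $\lambda_k=1$ if $k$ is one of the $k_j$, and $\lambda_k=0$ otherwise. By (1), with $u=|t-t'|$,

$$\|\gamma(t)-\gamma(t')\|\le2\sum_j\min\{u,2^{-k_j}\}\le C\omega(u).$$

Let $\sigma_k(t)=1$ if $t$ has reduced denominator $2^k$, and $\sigma_k(t)=0$ otherwise. Then (8) gives $\Sigma_m\le-1/20$ for every $m=2^{k_j}$, while $\Delta=0$. □

## 3 Rockafellar's Formula along Curves in UMD Spaces

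Arbitrary partitions can be translated, and this allows rougher curves. For $1\le r<\infty$, put

$$I_r(\omega):=\int_0^{1/2}\frac{(t\log(1/t))^{r-1}}{\omega(t)^r}\,dt,\qquad\delta_m:=2^{-2^m}.$$

Splitting the integral at the points $\delta_m$ and using the monotonicity of $\Omega$, we see that

$$I_r(\omega)<\infty\iff\sum_m\Big(\frac{2^m}{\Omega(\delta_m)}\Big)^r<\infty.\tag{9}$$

We use the following facts about a UMD space $X$; see [8, Chapters 4 and 5]. The space $X$ is reflexive, and $X^*$ is a UMD space of finite cotype. Convolution with the truncated Hilbert kernels $\mathbf 1_{\{a<|v|<b\}}/v$, $0<a<b\le1/2$, is uniformly bounded on $L^2(\mathbb T;X)$. Finally, if $X^*$ has cotype $r\in[2,\infty)$, then every $X^*$-valued martingale $(y_j)$ satisfies

$$\sum_j\|y_{j+1}-y_j\|_{L^r}^r\le C\sup_j\|y_j\|_{L^r}^r.\tag{10}$$

For Hilbert spaces, with $r=2$, the two estimates follow from Parseval's identity and orthogonality.

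**Theorem 2** *Let $X$ be a UMD space whose dual has cotype $r\in[2,\infty)$, and let $\omega$ be a modulus with $I_r(\omega)=\infty$. Then* (R) *is valid for $\omega$ in $X$.*

*Proof* Suppose that $\vartheta:=\Delta-\sup_T\Sigma(T)>0$ for some $\omega$-triple. We will show that $I_r(\omega)<\infty$.

We first replace $\tilde s$ by a measurable function. Write $[t]_N:=\lfloor Nt\rfloor/N$. By reflexivity, the step functions $\tilde s([t]_N)$ have a subsequence that converges weakly in $L^2(\mathbb T;X^*)$ to an essentially bounded function $y$. For a continuous $\beta:\mathbb T\to X$, define

$$E_\beta(u):=\int_{\mathbb T}\langle\beta(t+u)-\beta(t),y(t+u)-y(t)\rangle\,dt.$$

Let $0<t<u<1/4$. Apply (2) to the partition consisting of $0$, $1$ and the points $2[t+ju]_N$ with $j\geq0$ and $t+ju\le1/2$. The two terms of $Q$ at the ends are at most $C\omega(u+1/N)$. Integrating over $t\in(0,u)$, and using that the integrand below is nonnegative, we obtain

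$$u\vartheta\le\int_{\mathbb T}\big\langle\tilde\gamma([t+u]_N)-\tilde\gamma([t]_N),\ \tilde s([t+u]_N)-\tilde s([t]_N)\big\rangle\,dt+Cu\,\omega(u+1/N).$$

Letting $N\to\infty$ along the subsequence, we get $E_{\tilde\gamma}(u)\ge u\vartheta/2$ for all small $u>0$.

Fix a large $m$, and put $a:=\delta_{m+1}$, $b:=\delta_m$, $\beta:=\gamma_{\delta_{m+2}}$ and $\Omega_m:=\Omega(\delta_{m+2})$. Recall that $\delta_{j+1}=\delta_j^2$. By (4),

$$\frac{\vartheta\log2}2\,2^m\le\int_a^b\frac{E_{\tilde\gamma}(u)}{u^2}\,du\le\int_a^b\frac{E_\beta(u)}{u^2}\,du+C\delta_{m+1}\Omega_m.\tag{11}$$

We have

$$E_\beta(u)=\int_{\mathbb T}\int_0^u\langle\beta'(t-v)-\beta'(t+v),y(t)\rangle\,dv\,dt.$$

Hence the last integral in (11) equals $\int_{\mathbb T}\langle h*\beta',y\rangle$, where

$$h(v):=\operatorname{sgn}(v)\Big(\frac1{\max\{a,|v|\}}-\frac1b\Big)\mathbf 1_{\{|v|<b\}}.$$

This kernel is odd, has total variation at most $4/a$, and has $L^1$ norm $2\log(b/a)\le C2^m$. It differs from a truncated Hilbert kernel by a function of $L^1$ norm at most $4$.

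Let $y_j$ be the conditional expectation of $y$ on the dyadic intervals of length $\delta_j$. We split

$$y=y_{m-1}+(y_{m+2}-y_{m-1})+(y-y_{m+2})$$

and estimate the three contributions, using $\|\beta'\|_\infty\le C\Omega_m$.

Since $h$ is odd, $h*y_{m-1}$ vanishes except within distance $\delta_m$ of the $1/\delta_{m-1}$ jump points of $y_{m-1}$. This exceptional set has measure at most $2\delta_{m-1}$. Thus

$$\Big|\int\langle h*\beta',y_{m-1}\rangle\Big|=\Big|\int\langle\beta',h*y_{m-1}\rangle\Big|\le C\Omega_m2^m\delta_{m-1}.$$

By the bound on truncated Hilbert transforms,

$$\Big|\int\langle h*\beta',y_{m+2}-y_{m-1}\rangle\Big|\le C\Omega_m\|y_{m+2}-y_{m-1}\|_{L^r}.$$

Finally, $h*\beta'$ is Lipschitz with constant $C\Omega_m/\delta_{m+1}$, and $y-y_{m+2}$ has mean zero on each dyadic interval of length $\delta_{m+2}$. Hence

$$\Big|\int\langle h*\beta',y-y_{m+2}\rangle\Big|\le C\Omega_m\delta_{m+1}.$$

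Inserting these estimates in (11), we find

$$\frac{\vartheta\,2^m}{\Omega(\delta_{m+2})}\le C\big(\|y_{m+2}-y_{m-1}\|_{L^r}+2^m\delta_{m-1}\big).$$

By (10), the right-hand side is an $\ell_r$ sequence. By (9), $I_r(\omega)<\infty$. □

Call a curve *log-Lipschitz* if it is an $\omega$-curve for $\omega(t)=t\log(e/t)$. For this modulus $I_r(\omega)=\infty$ for every $r$. We thus obtain a uniqueness theorem that requires neither convexity nor rectifiable connectedness of the domain.

**Corollary 2** *Let $X$ be a UMD space, and let $A:X\rightrightarrows X^*$ be cyclically monotone, with a selection that is bounded on the compact subsets of $\operatorname{Dom}A$. Assume that any two points of $\operatorname{Dom}A$ are joined by a log-Lipschitz curve in $\operatorname{Dom}A$. Then any two l.s.c. proper convex functions whose subdifferentials extend $A$ differ by a constant on $\operatorname{Dom}A$.*

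*Proof* By Theorem 2, the increments of both functions along each such curve are given by (R), with the same selection. □

## 4 Curves along Which a Selection Does Not Determine the Function

In this section we obtain lower bounds in a strong form: a single selection is compatible with every $1$-Lipschitz choice of values along the curve.

**Theorem 3** *Let $X$ be a Banach space and $\omega$ a modulus. Assume one of the following conditions:*

(a) *$X$ contains an isomorphic copy of $\ell_p$, where $1<p<\infty$, and $I_{p'}(\omega)<\infty$, where $p'=p/(p-1)$.*

(b) *$X$ is infinite dimensional and $I_1(\omega)=\int_0^{1/2}dt/\omega(t)<\infty$.*

(c) *$X$ is not superreflexive and $\omega(t)/t\to\infty$ as $t\to0$.*

*Then there are an injective $\omega$-curve $\gamma$ and a bounded mapping $s:[0,1]\to X^*$ such that*

$$\langle\gamma(t)-\gamma(t'),s(t)\rangle\ge|t-t'|\qquad\forall t,t'\in[0,1].\tag{12}$$

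*Moreover, for every $1$-Lipschitz $\varphi:[0,1]\to\mathbb R$ there is a Lipschitz convex function $f:X\to\mathbb R$ with $f(\gamma(t))=\varphi(t)$ and $s(t)\in\partial f(\gamma(t))$ for all $t$. In particular,* (R) *is not valid for $\omega$ in $X$.*

*Proof* Inequality (12) implies that $\gamma$ is injective and that

$$f(x):=\sup_t\{\varphi(t)+\langle x-\gamma(t),s(t)\rangle\}$$

has the required properties. It also gives $\Sigma(T)\le-1$ for every $T$, so (R) fails for $\varphi=0$.

It remains to prove (12). By the Hahn–Banach theorem, we may work in a closed subspace of $X$. It suffices to obtain the modulus estimate, and (12) up to a positive factor, on some interval $[0,\delta]$; we can then rescale $t$ and $s$. Throughout, $u:=|t-t'|$.

In cases (b) and (c) we use Mazur's construction [1]. Suppose that, for each $j$, every closed subspace of finite codimension in $X$ contains a finite dimensional subspace with a given property $\mathcal P_j$. Then one can choose subspaces $E_j$ with property $\mathcal P_j$ that form a finite dimensional decomposition of their closed span, with uniformly bounded coordinate projections $P_j$.

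*Cases* (a) *and* (b). In case (a), put $r:=p'$. In case (b), put $p:=2$ and $r:=1$. For $m\ge1$ and $K=2^m$, define mappings into $\ell_p^{2K}$ and its dual by

$$\beta_m(t):=(2K)^{1/p'}\big(2^{-k}e(2^kt)\big)_{K\le k<2K},\qquad y_m(t):=(2K)^{-1/p'}\big(e(2^kt)\big)_{K\le k<2K}.$$

Then $\|y_m(t)\|\le1$, $\|\beta_m(t)\|\le2K\delta_m$ and $\|\beta_m(t)-\beta_m(t')\|\le4K\min\{u,\delta_m\}$. Also,

$$\langle\beta_m(t)-\beta_m(t'),y_m(t)\rangle=\sum_{K\le k<2K}2^{-k}(1-\cos2^ku).\tag{13}$$

This sum is nonnegative. It is at least $u/10$ if $\delta_{m+1}<u\le\delta_m$, since then $1/2<2^ku\le1$ for one of the indices $k$.

In case (a), place these spaces on disjoint blocks of coordinates of $\ell_p$. In case (b), Dvoretzky's theorem [1] provides $2$-isomorphic copies of them in every closed subspace of finite codimension, and we apply Mazur's construction. In both cases, let $P_m$ be the coordinate projections. Define

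$$\eta_m:=\sum_{j\ge1}\Big(\frac34\Big)^{|m-j|}\frac{2^j}{\Omega(\delta_j)},\qquad\gamma(t):=\sum_m\frac{\beta_m(t)}{\eta_m},\qquad s(t):=\sum_m\eta_m\,y_m(t)\circ P_m.$$

By (9), $\eta\in\ell_r$. Hence $s$ is bounded: use the disjointness of the blocks in case (a), and the triangle inequality in case (b).

The numbers $\Lambda_m:=2^m/\eta_m$ satisfy

$$\Lambda_m\le\Omega(\delta_m),\qquad\frac32\le\frac{\Lambda_{m+1}}{\Lambda_m}\le\frac83,\qquad\Lambda_{m+1}\delta_{m+1}\le\frac23\Lambda_m\delta_m.$$

So the series for $\gamma$ converges. For $n\geq1$ and $\delta_{n+1}<u\le\delta_n$,

$$\|\gamma(t)-\gamma(t')\|\le C\Big(u\sum_{m\le n}\Lambda_m+\sum_{m>n}\Lambda_m\delta_m\Big)\le3C\big(u\Omega(\delta_n)+\omega(\delta_{n+1})\big)\le6C\omega(u).$$

Finally, $\langle\gamma(t)-\gamma(t'),s(t)\rangle$ is the sum over $m$ of the quantities (13). It is therefore at least $u/10$ for $u\le\delta_1$.

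*Case* (c). By a theorem of James [9], a space that is not superreflexive admits, for every $N$, vectors $x_1,\dots,x_N$ and functionals $x_1^*,\dots,x_N^*$ of norm at most $1$ such that

$$\langle x_i,x_j^*\rangle=\tfrac12\quad(j\le i),\qquad\langle x_i,x_j^*\rangle=0\quad(j>i).$$

This applies to every closed subspace of finite codimension in $X$. Put $x_{N+1}^*:=0$.

Let $\chi:[0,1]\to X$ be the polygonal curve starting at $0$ with velocity $x_i$ on $J_i:=[(i-1)/N,i/N]$. For each $v\in[0,1]$, choose $j$ with $v\in J_j$ and set $\zeta(v):=2(x_1^*-x_j^*-x_{j+1}^*)$. Then $\|\zeta(v)\|\le6$, and $\langle x_i,\zeta(v)\rangle$ equals $1$, $0$ or $-1$ according as $i<j$, $i=j$ or $i>j$. Hence

$$\langle\chi(v)-\chi(v'),\zeta(v)\rangle=\operatorname{dist}(v',J_j)\ge\max\{0,|v-v'|-1/N\}.\tag{14}$$

Choose $\tau_m\downarrow0$ in $(0,1]$ with $\Omega(\tau_m)\ge4^m$. For each $m\ge1$ and $\iota\in\{0,1\}$, take such a system with $N\ge4\tau_m/\tau_{m+1}$, and denote the resulting mappings by $\chi_{m,\iota}$ and $\zeta_{m,\iota}$. By Mazur's construction, we may assume that the spans of the systems form a decomposition with uniformly bounded projections $P_{m,\iota}$. Define

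$$v_{m,\iota}(t):=\operatorname{dist}\Big(\frac t{2\tau_m}+\frac\iota2,\,2\mathbb Z\Big),$$

$$\gamma(t):=\sum_{m,\iota}2^{m+2}\tau_m\,\chi_{m,\iota}(v_{m,\iota}(t)),\qquad s(t):=\sum_{m,\iota}2^{-m}\zeta_{m,\iota}(v_{m,\iota}(t))\circ P_{m,\iota}.$$

Both series converge uniformly, since $2^m\tau_m\le2^{-m}\omega(1)$, and $s$ is bounded. By (1),

$$\|\gamma(t)-\gamma(t')\|\le8\sum_m2^m\min\{u,\tau_m\}\le8\omega(u).$$

Let $\tau_{m+1}<u\le\tau_m$. An open interval of length at most $1/2$ contains at most one point of $\frac12\mathbb Z$. So for some $\iota$ the function $v_{m,\iota}$ is affine between $t$ and $t'$, with increment of absolute value $u/(2\tau_m)$. By (14), all terms of $\langle\gamma(t)-\gamma(t'),s(t)\rangle$ are nonnegative, and the term with this index $(m,\iota)$ is at least $2u-4\tau_m/N\ge u$. □

Theorems 2 and 3 together give an exact criterion in Hilbert spaces and Lebesgue spaces.

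**Corollary 3** *Let $X$ be an infinite dimensional Hilbert space and $r=2$, or let $X=L^p[0,1]$ with $1<p<\infty$ and $r=\max\{2,p'\}$. For a modulus $\omega$, the following statements are equivalent:*

(i) *$I_r(\omega)=\infty$.*

(ii) (R) *is valid for $\omega$ in $X$.*

(iii) *If two continuous convex functions on $X$ have a common subgradient at each point of an $\omega$-curve, then their difference is constant on that curve.*

*Proof* The space $X$ is UMD and its dual has cotype $r$, so Theorem 2 gives (i)⇒(ii). For (ii)⇒(iii), apply (R) to both functions on each initial part of the curve; the common selection is bounded by compactness. Since $X$ contains an isomorphic copy of $\ell_{r'}$ [1], Theorem 3(a) gives (iii)⇒(i). □

In Hilbert spaces, the failure of (iii) occurs even for smooth functions.

**Corollary 4** *If $X$ is an infinite dimensional Hilbert space and $I_2(\omega)<\infty$, there are convex functions $f,g\in C^1(X)$ and an $\omega$-curve $\gamma$ such that $\nabla f=\nabla g$ along $\gamma$ and $f(\gamma(t))-g(\gamma(t))=t$ for all $t$.*

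*Proof* D. Azagra and C. Mudarra [3] proved the following extension theorem. Let $F$ and $G$ be continuous functions on a compact subset of a Hilbert space, real valued and vector valued respectively. Assume that $F(x)\ge F(x')+\langle x-x',G(x')\rangle$, with equality only if $G(x)=G(x')$. Then $F$ has a convex $C^1$ extension whose gradient extends $G$.

In case (a) of Theorem 3 with $p=2$, the series defining $s$ converges uniformly, so $s$ is continuous. By (12), the extension theorem applies to $G(\gamma(t)):=s(t)$ and $F(\gamma(t)):=\pm t/2$. □

On the scale of powers of the logarithm, all infinite dimensional UMD spaces have the same threshold.

**Corollary 5** *Let $X$ be an infinite dimensional UMD space, and let $\omega$ be a modulus equal to $t\log^\theta(1/t)$ near $0$, with $\theta\ge0$. Then* (R) *is valid for $\omega$ in $X$ if and only if $\theta\le1$.*

*Proof* Apply Theorem 2 if $\theta\le1$, and Theorem 3(b) if $\theta>1$. □

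Our last result identifies the spaces in which some modulus rougher than the Lipschitz one is admissible.

**Corollary 6** *For a Banach space $X$, the following statements are equivalent:*

(i) *$X$ is superreflexive.*

(ii) (S) *is valid in $X$ for $\omega(t)=t\log^\theta(e/t)$, for some $\theta\in(0,1)$.*

(iii) (R) *is valid in $X$ for some modulus with $\omega(t)/t\to\infty$ as $t\to0$.*

*Proof* The implication (ii)⇒(iii) is clear, and (iii)⇒(i) follows from Theorem 3(c).

Assume (i). By Pisier's theorem [13], inequality (10) holds for $X$-valued martingales, for some $r\in[2,\infty)$. Given an $\omega$-triple, let $M_k$ be the step function equal to $2^k(\gamma((i+1)2^{-k})-\gamma(i2^{-k}))$ on $[i2^{-k},(i+1)2^{-k})$. Then $(M_k)$ is a martingale with $\|M_k\|_\infty\le C\Omega(2^{-k})$.

Apply the identity

$$\langle x,x^*\rangle+\langle w,w^*\rangle=\tfrac12\langle x+w,x^*+w^*\rangle+\tfrac12\langle x-w,x^*-w^*\rangle$$

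to the increments of $\gamma$ and $s$ on the two halves of each dyadic interval. This gives

$$Q_{2^{k+1}}\le\tfrac12Q_{2^k}+2\sup\|s\|\,\|M_{k+1}-M_k\|_{L^1}.$$

Summing over $0\le k<K$, and using Hölder's inequality and (10), we obtain

$$\frac1K\sum_{k=1}^KQ_{2^k}\le\frac{Q_1}K+\frac{C\,\Omega(2^{-K})}{K^{1/r}}.$$

For $\omega(t)=t\log^\theta(e/t)$ with $0<\theta<1/r$, the right-hand side tends to $0$. Hence $\inf_mQ_m=0$, and (2) yields (S). □
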